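# Logarithmic Sobolev Inequalities and Bounded Couplings for Random Walk Schemes

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider lazy, uniformly elliptic, nearest neighbour walks on graphs. Under volume doubling, Poincaré inequalities on balls and two-sided Gaussian bounds, the law of the walk at time $n$ satisfies a Logarithmic Sobolev inequality with a constant of order $n$. No curvature condition is needed. For symmetric walks with a transitive group of symmetries, we show that three properties are equivalent: polynomial growth, the Bakry–Émery commutation relation up to a constant factor, and the existence, at each time, of a coupling which surely keeps two walks started from neighbouring points within a fixed distance. We finally treat lattice schemes for multidimensional diffusions with a bounded drift and a bounded, Lipschitz, uniformly elliptic diffusion matrix. On bounded time intervals we get Logarithmic Sobolev inequalities and confidence intervals which are uniform in the step size.

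## 1 Functional Inequalities For Schemes Driven By A Discrete Noise

A Logarithmic Sobolev inequality for the law of a simulated variable passes to independent copies, and thus gives non asymptotic bounds on Monte Carlo errors. Malrieu and Talay [20] looked for such inequalities for the iterated kernel $K^n$ of a discretization scheme. Their method is to prove a commutation relation

$$|\nabla Kf|\le (1+\eta)\,K(|\nabla f|)$$

and to iterate it. This requires $\eta$ to be at most of the order of the time step. When the diffusion coefficient is not constant, they obtain such a relation in dimension one only, for Bernoulli and Milstein schemes, through a cancellation which produces the Bakry–Émery curvature. Lemaire and Menozzi [17] point out how difficult it seems to go beyond dimension one.

The aim of this paper is to treat discrete noises without any one-step estimate. The law of the scheme is then atomic, so gradients have to be understood as differences, and the natural setting is a walk on a graph.

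Let $E$ be a connected graph with distance $\rho$ and closed balls $B(x,r)$. We write $y\sim z$ for neighbours and set $|\nabla f|(y):=\max_{z\sim y}|f(z)-f(y)|$. The Markov kernel $K$ is always assumed to be lazy, uniformly elliptic and of nearest neighbour type: for some $\alpha>0$,

$$K(x,y)\ge\alpha\ \text{ if }\rho(x,y)\le 1,\qquad K(x,y)=0\ \text{ otherwise.}\tag{E}$$

Thus degrees are less than $1/\alpha$. The law $K^n(x,\cdot)$ is supported by $B(x,n)$, where it is at least $\alpha^n$.

**Definition 1 (Logarithmic Sobolev inequality).** *For a probability measure $\mu$ on $E$ and $q\in\{1,2\}$, set*

$$\mathcal E_q(f):=\sum_{\text{edges }\{y,z\}}\big(\mu(y)\wedge\mu(z)\big)\,|f(y)-f(z)|^q .$$

*We say that $\mu$ satisfies a Logarithmic Sobolev inequality with constant $C$ if, for all $f$,*

$$\operatorname{Ent}_\mu(f^2):=\mu(f^2\log f^2)-\mu(f^2)\log\mu(f^2)\le C\,\mathcal E_2(f).$$

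Since $\mathcal E_q(f)\le\alpha^{-1}\mu(|\nabla f|^q)$, this implies the inequality with the usual energy $\mu(|\nabla f|^2)$.

Let $m$ be a positive measure on $E$. Set $V(x,r):=m(B(x,r))$ and $p_n(x,y):=K^n(x,y)/m(y)$, and denote by $f_B$ the mean of $f$ on $B$ with respect to $m$. We use the following conditions, where $A\ge2$.

- **(D)** $V(x,2r)\le A\,V(x,r)$ for all $x$ and all $r>0$.
- **(P$_q$)** For all balls $B=B(x,r)$ and all $f$, $\ \sum_B|f-f_B|^q\,m\le A\,r^q\sum_{B(x,Ar)}|\nabla f|^q\,m$.
- **(G$_T$)** For $1\le n\le T$ and $\rho(x,y)\le n$,

$$\frac{e^{-A\rho(x,y)^2/n}}{A\,V(x,\sqrt n)}\le p_n(x,y)\le\frac{A\,e^{-\rho(x,y)^2/(An)}}{V(x,\sqrt n)}.$$

Two classical facts will be needed. First, if $m$ is reversible for $K$, then (D) and (P$_2$) imply (G$_\infty$), with a larger $A$ (Delmotte [9]). Second, (D) and (P$_q$) imply that, for some $\kappa>1$, $A'\ge A$ and $C$ depending only on $A$, and for all balls $B=B(x,r)$,

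$$\Big(\frac1{m(B)}\sum_B|f-f_B|^{\kappa q}m\Big)^{1/\kappa}\le\frac{C\,r^q}{m(B)}\sum_{B(x,A'r)}|\nabla f|^q\,m\tag{1}$$

(see [11, Theorem 5.1]). By the same reference, (D) and (P$_1$) imply (P$_2$).

We prove the following results.

- Under (D), (P$_2$) and (G$_{2n}$), the law $K^n(x,\cdot)$ satisfies a Logarithmic Sobolev inequality with constant $Cn$. If (P$_1$) holds too, it satisfies a Gaussian isoperimetric inequality (Theorem 1).
- Under (D), (P$_1$), (G$_\infty$) and a Gaussian bound on the gradient of $p_n$, one has $|\nabla K^nf|\le C\,K^n(|\nabla f|)$ for all $n$. Moreover, the laws at time $n$ of walks started from neighbouring points can be coupled within a fixed distance (Theorem 2).
- For symmetric walks with a transitive group of symmetries, each of these last two properties characterizes polynomial growth. For finitely generated groups they thus characterize virtual nilpotence (Theorem 3).
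- Theorem 1 applies, in any dimension and on bounded time intervals, to lattice schemes for uniformly elliptic diffusions with bounded drift and bounded Lipschitz diffusion matrix (Theorem 4).

The closest earlier results concern diffusions. H.-Q. Li [18] proved the commutation relation up to a constant factor on the Heisenberg group. It was recently extended to all connected Lie groups of polynomial growth in [19], which also contains Li–Yau inequalities and a weighted Poincaré inequality for heat kernels. A weaker relation, with a change of time in the right hand side, is characterized in [7]. We borrow two ideas from this literature. Weighted Poincaré inequalities lead to Logarithmic Sobolev inequalities, as in Hebisch and Zegarliński [13]. Combined with a bound on the logarithmic gradient of the kernel, they also lead to commutation relations, as in [2, 19].

For walks on abelian groups our conclusions follow from tensorization and synchronous coupling. To our knowledge they are new for the discrete Heisenberg group. Random walks on the Heisenberg group are used in [5], but there they lead to a different gradient. Our results are not transcriptions of the continuous ones. A walk has a finite speed, and near the boundary of its support the ratio of the masses of two neighbouring points is not bounded uniformly in $n$. Besides, Theorem 1 is false for the same walks run in continuous time (Remark 1).

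What replaces curvature is time homogeneity. Steps can be inserted in a path, or deleted from it, at any place, and the resulting quantity does not depend on the chosen place. This device is reminiscent of Kesten's proof of ratio limit theorems for self-avoiding walks [14].

## 2 Inserting And Deleting Steps

In this section we assume (D) and (G$_T$). In Sections 2 to 4, the letters $c$ and $C$ denote positive constants which depend only on $\alpha$ and $A$. Any other dependence is shown by a subscript. We set $D:=\log_2A$ and $Q:=\lceil4A^2\rceil$.

Condition (D) gives $V(y,r')\le A\big((r'+\rho(y,z))/r\big)^DV(z,r)$ for $0<r\le r'$. It follows that, for $1\le s\le T$ and $\eta>0$,

$$\sum_ze^{-\eta\rho(y,z)^2/s}m(z)\le C_\eta V(y,\sqrt s),\qquad p_s(z,y)\le\frac{C\,e^{-3\rho(y,z)^2/(4As)}}{V(y,\sqrt s)}.\tag{2}$$

In particular $\sum_zp_s(z,y)m(z)\le C$. We fix the starting point $x$ and write $|y|:=\rho(x,y)$ and $p_n(y):=p_n(x,y)$. For $1\le j\le n\le T$, $|y|\le n$ and all $z$, we also get from (2) and (G$_T$) that

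$$\frac{p_j(z,y)\,e^{\rho(z,y)^2/(2Aj)}}{p_n(y)}\le C\,(n/j)^{D/2}e^{C|y|^2/n}.\tag{3}$$

### 2.1 Comparison Of The Laws At Two Different Times

Let $|y|\le n$, and let $(Z_j)_{j\le n}$ be the bridge, that is, the walk conditioned to be at $y$ at time $n$. For $0\le t<t+u\le n$ and $v\ge1$,

$$\frac{p_{n-u+v}(y)}{p_n(y)}\ \ge\ \mathbb E\left[\frac{p_v(Z_t,Z_{t+u})}{p_u(Z_t,Z_{t+u})}\right].\tag{4}$$

Indeed, the right hand side is the sum of $K^t(x,z)K^v(z,z')K^{n-t-u}(z',y)/K^n(x,y)$ over the pairs such that $K^u(z,z')>0$. Observe that the left hand side does not depend on $t$.

Given an integer $1\le u\le n$, cut $[0,n]$ into $k:=\lfloor n/u\rfloor$ consecutive blocks with integer lengths $u_i\in[u,2u)$. One has $n/(2u)\le k\le n/u$. Let $\Delta_i$ be the distance between the positions of the bridge at the two ends of block $i$.

**Lemma 1.** *For $|y|\le n\le T$,*

$$\frac{|y|^2}{n}\le\sum_{i=1}^k\frac{\Delta_i^2}{u_i}\quad\text{surely, and}\quad\mathbb E\sum_{i=1}^k\frac{\Delta_i^2}{u_i}\le C_0\Big(k+\frac{|y|^2}n\Big),$$

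*where $C_0\ge1$ depends only on $A$.*

*Proof.* The first bound results from the triangle and Cauchy–Schwarz inequalities. Next, with $z_0=x$ and $z_k=y$,

$$\mathbb E\exp\Big(\sum_i\frac{\Delta_i^2}{2Au_i}\Big)=\frac1{p_n(y)}\sum_{z_1,\dots,z_{k-1}}\ \prod_{i=1}^kp_{u_i}(z_{i-1},z_i)\,e^{\rho(z_{i-1},z_i)^2/(2Au_i)}\prod_{i=1}^{k-1}m(z_i).$$

Bound the last factor of the first product, divided by $p_n(y)$, by means of (3), noticing that $n/u_k\le2k$. Then sum over $z_{k-1},\dots,z_1$ in turn. Each sum is at most $C$. The result is at most $C^ke^{C|y|^2/n}$, and Jensen's inequality ends the proof. ∎

**Lemma 2.** *There exists $\varepsilon\in(0,1/4]$, depending only on $A$, such that the following holds for all $n,s\ge1$ with $n+s\le T$.*

*(i) If $s\le n$, then $p_{n+s}(y)\ge c\,e^{cs|y|^2/n^2}p_n(y)$ for all $y$.*

*(ii) If $|y|\le\varepsilon n$, then $p_{n+s}(y)\le C\,e^{Cs|y|^2/n^2}p_n(y)$.*

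*Proof.* (i) We may suppose $|y|\le n$. If $s<Q$, it suffices to observe that $p_{n+s}\ge\alpha^sp_n$. Otherwise take $u:=\lfloor s/Q\rfloor\ge s/(2Q)$. Then $2A^2u_i\le s\le2Qu_i$. Thus, for $\rho(z,z')\le u_i$, conditions (D) and (G$_T$) give

$$\frac{p_{u_i+s}(z,z')}{p_{u_i}(z,z')}\ge c\,\exp\Big(\frac{\rho(z,z')^2}{2Au_i}\Big).$$

Apply (4) to block $i$ with $v=u_i+s$, use Jensen's inequality, and average over $i$. By Lemma 1,

$$\log\frac{p_{n+s}(y)}{p_n(y)}\ge\log c+\frac1{2Ak}\,\mathbb E\sum_i\frac{\Delta_i^2}{u_i}\ge\log c+\frac{u|y|^2}{2An^2}.$$

(ii) Set $u_0:=\lceil16C_0\rceil$, $\varepsilon:=(32C_0)^{-1/2}$ and $u:=u_0s$. If $u>n+s$, then $|y|^2/n\le u_0s|y|^2/n^2$. In this case the claim follows from

$$p_{n+s}(y)\le A/V(x,\sqrt n)\le A^2e^{A|y|^2/n}p_n(y).$$

Otherwise consider the bridge of length $n+s$, cut into blocks as above. By Lemma 1 and Markov's inequality, there is a block $i$ such that, with probability at least $1/2$,

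$$\frac{\Delta_i^2}{u_i}\le2C_0\Big(1+\frac{2u|y|^2}{n^2}\Big).\tag{5}$$

On this event $\Delta_i^2/u_i^2\le2C_0(1/u_0+2\varepsilon^2)\le1/4$, so that $\Delta_i\le u_i/2\le u_i-s$. The Gaussian lower bound is therefore available at time $u_i-s$. The ratio $p_{u_i-s}/p_{u_i}$, evaluated at the ends of the block, is then at least $A^{-2}e^{-2A\Delta_i^2/u_i}$. We conclude by (5) and by (4) with $v=u_i-s$. ∎

### 2.2 The Shape Of The Law At Time $n$

From now on $2n\le T$, and we set

$$\mu:=K^n(x,\cdot),\qquad p:=p_n,\qquad w(y):=\frac{\sqrt n+|y|}{n}.$$

On the support of $\mu$ one has $n^{-1/2}\le w\le2$. Moreover $\mu(w^2)\le C/n$ by (G$_T$) and (2).

The next lemma shows that $1/w$ is the scale on which $p$ varies. Its last assertion concerns the region near the boundary of the support, where the comparison (i) is not available.

**Lemma 3.** *There are constants $\Theta\ge5$ and $M_0\ge2$, depending only on $\alpha$ and $A$, such that the following holds for all integers $M\ge M_0$.*

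*(i) If $|y|\le\varepsilon n$, then $p(z)\le C_1e^{C_1w(y)\rho(y,z)}p(y)$ for all $z$.*

*(ii) If $\sqrt{2\Theta Mn}\le|y|\le\varepsilon n$, there is $y^*\in B(y,\Theta M/w(y))$ such that $p(y^*)\ge c\,e^{cM}p(y)$.*

*(iii) If $\varepsilon n/2<|y|\le n$ and $n\ge4M/\varepsilon$, there is $y^*\in B(y,M)$ such that $p(y^*)\ge c\,e^{cM}p(y)$, and such that $\mu\ge c_M\,\mu(y)$ on $B(y^*,M)$.*

*Proof.* We write $w$ for $w(y)$.

(i) Let $\ell:=\rho(y,z)\ge1$ and $s:=\lceil\ell/w\rceil$. Then $\ell\le2s$, $\ \ell^2/s\le\ell w$ and $sw^2\le\ell w+4$. If $Qs>n$, then $|y|^2/n\le nw^2\le Q(\ell w+4)$, and the claim follows from (G$_T$).

Suppose $Qs\le n$. If $\rho(v,z)\le s$, then $\rho(v,y)\le Qs$ and $\rho(v,y)^2\le2\rho(v,z)^2+2\ell^2$. Hence (G$_T$) gives $p_s(v,z)\le Ce^{\ell^2/s}p_{Qs}(v,y)$ for all $v$. Multiply by $K^{n-s}(x,v)$ and sum over $v$. This yields

$$p(z)\le Ce^{\ell w}p_{n+(Q-1)s}(y),$$

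and it remains to apply Lemma 2(ii).

(ii) Set $\Theta:=\max(5,20AC_1)$, $\ s:=\lceil M/w^2\rceil$ and $\ell:=\Theta M/w$. Then $M\le sw^2\le5M$. Since $w\ge|y|/n$, the lower bound on $|y|$ gives $s\le n/2$ and $\ell\le|y|/2$. By Lemma 2(i),

$$p(y)=\sum_zp_{n-s}(z)\,p_s(z,y)\,m(z)\le C\sum_ze^{-cs|z|^2/n^2}p(z)\,p_s(z,y)\,m(z).$$

If $\rho(y,z)\le\ell$, then $|z|\ge|y|/2\ge nw/4$. These terms thus contribute at most $Ce^{-cM}\max_{B(y,\ell)}p$.

If $\rho:=\rho(y,z)>\ell$, then $\rho/s\ge\Theta w/5$. Therefore $C_1w\rho\le\rho^2/(4As)$ and $\rho^2/s\ge M$. By (i) and (2), these terms contribute at most $Ce^{-M/(4A)}p(y)$. This is less than $p(y)/2$ for $M\ge M_0$, which proves the claim.

(iii) Let $y^*$ maximize $p_{n-M}$ on $B(y,M)$. Then

$$p(y)=\sum_zp_{n-M}(z)\,p_M(z,y)\,m(z)\le C\,p_{n-M}(y^*).$$

As $|y^*|\ge\varepsilon n/4$, Lemma 2(i) gives $p(y^*)\ge ce^{cM}p_{n-M}(y^*)$, whence the first assertion. For $z\in B(y^*,M)$ one has

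$$\mu(z)\ge\alpha^Mp_{n-M}(y^*)\,m(y^*)\ge c_M\,\mu(y),$$

since $m(y)\le CM^Dm(y^*)$. ∎

## 3 Logarithmic Sobolev And Isoperimetric Inequalities For Walks With Gaussian Bounds

**Theorem 1.** *Let $n\ge1$, and assume* (E), (D) *and* (G$_{2n}$). *Let $x\in E$ and $\mu=K^n(x,\cdot)$. If* (P$_2$) *holds, then for all $f$,*

$$\operatorname{Ent}_\mu(f^2)\le Cn\,\mathcal E_2(f).\tag{6}$$

*If* (P$_1$) *holds, then for all sets $S$ such that $0<\mu(S)\le1/2$,*

$$\mu(S)\sqrt{\log\frac1{\mu(S)}}\le C\sqrt n\;\mathcal E_1(\mathbb 1_S).\tag{7}$$

*The constant $C$ depends only on $\alpha$ and $A$. In particular, if $m$ is reversible and* (E), (D), (P$_2$) *hold, then* (6) *holds for all $n$.*

*Remark 1.* The choice $f=\mathbb 1_{\{y\}}$ shows that the Logarithmic Sobolev constant of a measure $\mu$ is at least $\alpha\log(1/\mu(y))$ for every $y$ in its support. Taking $|y|=n$, we see that the order $n$ is optimal on an infinite graph. We also see that the continuous time walk on an infinite graph satisfies no such inequality, at any positive time.

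The main step is a weighted Poincaré inequality.

**Proposition 1.** *Let $q\in\{1,2\}$, and assume* (E), (D), (G$_{2n}$) *and* (P$_q$). *For each $f$ there is a real number $a$ such that*

$$\mu\big(|f-a|^qw^q\big)\le C\,\mathcal E_q(f).\tag{8}$$

*Proof.* An integer $M\ge M_0$ will be fixed at the end. Set $\lambda:=(2+2\Theta)A'+1$ and $R:=\sqrt{8\lambda M}$. Choose $n_0\ge4M/\varepsilon$ such that $A'R\sqrt n+1\le\varepsilon n/2$ for all $n\ge n_0$.

For $n<n_0$ the support of $\mu$ is connected, has a bounded number of points, and $\mu\ge\alpha^{n_0}$ on it. Then (8) is obvious. We now suppose $n\ge n_0$.

Denote by $\mu_B$ the measure $\mu$ conditioned on $B$, and by $\mathcal E_q(f;U)$ the part of $\mathcal E_q(f)$ due to the edges inside $U$. Let $B$ be a ball of radius $r\ge1$. Suppose that $p$ is positive and varies by a factor at most $\Lambda$ on the concentric ball $B'$ of radius $A'r+1$. Since neighbours have comparable masses under $m$, (1) gives

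$$\mu(B)\,\big[\mu_B\big(|f-f_B|^{\kappa q}\big)\big]^{1/\kappa}\le C_\Lambda\,r^q\,\mathcal E_q(f;B').\tag{9}$$

The same bound follows for $\sum_B|f-f_B|^q\mu$, and then for $\sum_B|f-\mu_B(f)|^q\mu$.

Let $B_0:=B(x,R\sqrt n)$ and $a:=f_{B_0}$. Subtracting a constant, we suppose $a=0$. Set $J:=\mu(|f|^qw^q)$, which is finite. We split the support of $\mu$ into three regions.

*The central ball.* By (G$_{2n}$), $p$ varies by a factor at most $C_M$ on $B_0'$. Moreover $w\le(1+R)/\sqrt n$ on $B_0$. Thus (9) gives

$$\sum_{B_0}|f|^qw^q\mu\le C_M\,\mathcal E_q(f).$$

*The region $E_1:=\{R\sqrt n<|y|\le\varepsilon n/2\}$.* For $y\in E_1$ set $r:=M/w(y)\ge1$. Consider the balls $B\subset B^*\subset\hat B$ centred at $y$, with radii $r$, $(2+2\Theta)r$ and $\lambda r$.

One has $\lambda r\le\lambda Mn/|y|\le|y|/8$. Hence all points $z$ of $\hat B$ satisfy $\sqrt{2\Theta Mn}\le|z|\le\varepsilon n$ and $w(y)/2\le w(z)\le2w(y)$. By Lemma 3(i), $p$ varies by a factor at most $C_M$ on $\hat B$.

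Apply Lemma 3(ii) at a maximizer of $p$ on $B$. We get a point $z^*\in B(y,(1+2\Theta)r)$ such that $p(z^*)\ge ce^{cM}\max_Bp$. By Lemma 3(i), $p\ge c\,p(z^*)$ on $B(z^*,1/w(y))$. This ball lies in $B^*$, and its $m$-measure is at least $cM^{-D}m(B)$. Consequently

$$\mu(B)\le CM^De^{-cM}\mu(B^*).$$

Using (9) on $B^*$, we obtain

$$\begin{aligned}\sum_B|f|^q\mu&\le2\sum_{B^*}|f-\mu_{B^*}(f)|^q\mu+2\mu(B)\,\mu_{B^*}(|f|^q)\\&\le C_M\,w(y)^{-q}\,\mathcal E_q(f;\hat B)+CM^De^{-cM}\sum_{B^*}|f|^q\mu.\end{aligned}\tag{10}$$

Examine the points $y$ of $E_1$ in order of decreasing radius $r$. Keep $y$ whenever $B(y,r/2)$ is disjoint from the analogous balls already kept. The resulting balls $B_i=B(y_i,r_i)$, $i\ge1$, cover $E_1$.

If $z\in\hat B_i$, then $r_i$ is within a factor $2$ of $M/w(z)$. By (D) and the disjointness of the balls $B(y_i,r_i/2)$, each point thus belongs to at most $C$ balls $\hat B_i$, where $C$ does not depend on $M$. Multiplying (10) by $w(y_i)^q$ and summing over $i$, we get

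$$\sum_{E_1}|f|^qw^q\mu\le C_M\,\mathcal E_q(f)+CM^De^{-cM}J.$$

*The region $E_2:=\{\varepsilon n/2<|y|\le n\}$.* Let $y^*$ be given by Lemma 3(iii). One has $\mu\ge c_M\mu(y)$ along a geodesic from $y$ to $y^*$. Therefore

$$|f(y)|^q\mu(y)\le C_M\,\mathcal E_q\big(f;B(y,M)\big)+Ce^{-cM}\,\frac{m(y)}{m(y^*)}\,|f(y^*)|^q\mu(y^*).$$

Moreover $w(y)\le2$ and $w(y)\le2w(y^*)$. Each edge lies in at most $C_M$ balls $B(y,M)$. For each $z$, the sum of $m(y)/m(z)$ over the points $y$ such that $y^*=z$ is at most $CM^D$. Hence

$$\sum_{E_2}|f|^qw^q\mu\le C_M\,\mathcal E_q(f)+CM^De^{-cM}J.$$

Altogether $J\le C_M\mathcal E_q(f)+CM^De^{-cM}J$. We now fix $M$ such that $CM^De^{-cM}\le1/2$, which ends the proof. ∎

*Proof (Theorem 1).* We keep the notation above, $M$ being now a constant. We first show that, if $g:=|f|^q$ satisfies $\mu(g)=1$, then

$$\mu\big(g\,(\log_+g)^{q/2}\big)\le Cn^{q/2}\big(\mathcal E_q(f)+\mu(g\,w^q)\big).\tag{11}$$

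On the support of $\mu$ one has $g\le\alpha^{-n}$. Therefore $\log_+g\le Cnw^2$ on $E_2$, and on the whole support if $n<n_0$. It remains to consider the balls $B_i$, $i\ge0$, for $n\ge n_0$.

Let $B$ be one of these balls. Its radius is at most $C\sqrt n$. We claim that

$$\log(1/\mu(B))\le Cnw^2\quad\text{on }B.$$

This is clear for $B_0$. For $i\ge1$ it follows from the Gaussian lower bound and from

$$V(x,\sqrt n)\le V\big(y_i,nw(y_i)\big)\le C\big(nw(y_i)^2\big)^DV(y_i,r_i).$$

Let $\bar g:=\mu_B(g)$, which we may suppose positive. As $\bar g\le1/\mu(B)$, we have on $B$

$$(\log_+g)^{q/2}\le1+\log_+(g/\bar g)+Cn^{q/2}w^q.$$

Let $\kappa'$ be the conjugate exponent of $\kappa$. Since $(\log_+t)^{\kappa'}\le Ct$, Hölder's inequality and (9) give

$$\sum_Bg\log_+(g/\bar g)\,\mu\le C\mu(B)\,[\mu_B(g^\kappa)]^{1/\kappa}\le Cn^{q/2}\,\mathcal E_q(f;B')+C\sum_Bg\,\mu.$$

The balls $B_i'$ have bounded overlap and $nw^2\ge1$. Summing over $i$ thus proves (11).

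Let $q=2$ and $\tilde f:=f-\mu(f)$. With $a$ as in (8), one has $|\mu(f)-a|^2\le n\,\mu(|f-a|^2w^2)$. As $\mu(w^2)\le C/n$, it follows that $\mu(\tilde f^2w^2)\le C\mathcal E_2(f)$. Hence $\mu(\tilde f^2)\le Cn\mathcal E_2(f)$. By (11) and homogeneity, $\operatorname{Ent}_\mu(\tilde f^2)\le Cn\mathcal E_2(f)$. Then (6) results from Rothaus' inequality (see [1, Chapter 4])

$$\operatorname{Ent}_\mu(f^2)\le\operatorname{Ent}_\mu(\tilde f^2)+2\mu(\tilde f^2).$$

Let $q=1$ and apply (8) to $\mathbb 1_S$. As $\mu(E\setminus S)\ge1/2$, we have

$$|a|\le2\mu(|\mathbb 1_S-a|)\le C\sqrt n\,\mathcal E_1(\mathbb 1_S).$$

Since $\mu(w)\le C/\sqrt n$, this gives $\mu(\mathbb 1_Sw)\le C\mathcal E_1(\mathbb 1_S)$. Now (7) is (11) for $f=\mathbb 1_S/\mu(S)$. ∎

## 4 The Commutation Relation And Bounded Couplings

We now add the following gradient bound: for all $x\sim x'$, all $y$ and all $n\ge1$,

$$|p_n(x,y)-p_n(x',y)|\le\frac{A\,e^{-\rho(x,y)^2/(An)}}{\sqrt n\;V(x,\sqrt n)}.\tag{12}$$

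**Theorem 2.** *Assume* (E), (D), (P$_1$), (G$_\infty$) *and* (12). *There are constants $C$ and $L$, depending only on $\alpha$ and $A$, such that the following holds for all $n$.*

*(a) For all $f$, $\ |\nabla K^nf|\le C\,K^n(|\nabla f|)$.*

*(b) For all $x,x'$, there is a pair $(Y,Y')$ with marginal laws $K^n(x,\cdot)$ and $K^n(x',\cdot)$ such that $\rho(Y,Y')\le L\,\rho(x,x')$ surely.*

*Remark 2.* The coupling depends on $n$. We do not claim that whole trajectories can be kept close. For diffusions, (a) and (b) are equivalent by Kuwada's duality [16], whose proof uses infinitesimal displacements. Here (b) needs its own argument.

*Proof.* Let $n\ge1$ and $x\sim x'$. Set $\mu':=K^n(x',\cdot)$, and define the measures $\pi:=|\mu-\mu'|$ and $\nu:=w\mu$. We first show that each $y$ has a point $y^\flat\in B(y,1)$ such that

$$\pi(y)\le C\,\nu(y^\flat).\tag{13}$$

Suppose $|y|\le\varepsilon n$, and let $s:=\lceil w(y)^{-2}\rceil\le n$. By (12) and (G$_\infty$),

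$$|p_s(x,z)-p_s(x',z)|\le Cs^{-1/2}p_{Qs}(x,z)\quad\text{for all }z.$$

Indeed the left hand side vanishes unless $|z|\le s+1$. Composing with $K^{n-s}$ and using Lemma 2(ii), we get

$$|p_n(x,y)-p_n(x',y)|\le Cs^{-1/2}p_{n+(Q-1)s}(y)\le C\,w(y)\,p(y).$$

Thus $y^\flat=y$ is suitable.

Suppose $|y|>\varepsilon n$. Then $w\ge\varepsilon$ on $B(y,1)$, and

$$\alpha\max\big(\mu(y),\mu'(y)\big)\le K^{n+1}(x,y)\le\mu\big(B(y,1)\big).$$

We take for $y^\flat$ a maximizer of $\mu$ on $B(y,1)$. This proves (13).

(a) The map $y\mapsto y^\flat$ has fibres of at most $1/\alpha$ points. With $a$ as in Proposition 1,

$$|\mu'(f)-\mu(f)|\le\sum_y|f(y)-a|\,\pi(y)\le C\sum_z\big(|\nabla f|(z)+|f(z)-a|\big)\,\nu(z)\le C\mu(|\nabla f|).$$

(b) By gluing couplings along a geodesic, it suffices to treat $x\sim x'$. For a set $U$, let $U^j$ be the set of points within distance $j$ of $U$. By (13), $\pi(U)\le C\nu(U^1)$. By (8) applied to $\mathbb 1_U$,

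$$\min\big(\nu(U),\nu(E\setminus U)\big)\le C\,\mu(U^1\setminus U).\tag{14}$$

Let $L\ge2$ be an integer, let $S$ be a nonempty set, and let $W:=E\setminus S^L$. For $1\le j\le L-1$, the set $S^j$ contains $S^1$ and does not meet $W^1$. The layers $S^{j+1}\setminus S^j$ are pairwise disjoint and avoid $S\cup W$. Summing (14) over the sets $U=S^j$, we get

$$1-\mu(S)-\mu(W)\ge c\,(L-1)\min\big(\pi(S),\pi(W)\big).$$

Exchanging $x$ and $x'$ does not change $\pi$, so the same inequality holds with $\mu'$ in place of $\mu$. Choose $L$ such that $c(L-1)\ge1$.

If $\pi(S)\le\pi(W)$, then

$$\mu'(S)+\mu(W)\le\mu(S)+\pi(S)+\mu(W)\le1.$$

Otherwise,

$$\mu'(S)+\mu(W)\le\mu'(S)+\mu'(W)+\pi(W)\le1.$$

In both cases $\mu'(S)\le\mu(S^L)$. By the Hall–Strassen theorem [24], the validity of this inequality for all $S$ is equivalent to the existence of a coupling supported by $\{\rho\le L\}$. ∎

## 5 A Characterization Of Polynomial Growth For Transitive Walks

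In this section $E$ is infinite and $m$ is the counting measure. The kernel $K$ satisfies (E), is symmetric, and is invariant under a group of automorphisms which acts transitively on $E$. The main example is the walk on a finitely generated group whose step law is symmetric, finitely supported, generating, and charges the identity. We write $V(r)$ for $V(x,r)$. Constants may now depend on $E$ and $K$.

**Theorem 3.** *For such a walk, the following assertions are equivalent.*

*(i) The graph has polynomial growth.*

*(ii) There is $C$ such that $|\nabla K^nf|\le C\,K^n(|\nabla f|)$ for all $n$ and $f$.*

*(iii) There is $C$ such that $|\nabla K^nf|^2\le C\,K^n(|\nabla f|^2)$ for all $n$ and $f$.*

*(iv) There is $L$ such that, for all $n$ and all $x\sim x'$, the laws $K^n(x,\cdot)$ and $K^n(x',\cdot)$ can be coupled at distance at most $L$ surely.*

*When they hold,* (6) *and* (7) *hold for all $n$. For a finitely generated group, they hold if and only if the group is virtually nilpotent.*

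*Remark 3.* With $C=1$, relations of the type (iii) express nonnegative Bakry–Émery curvature. With $L=1$, (iv) is the nonnegative sectional curvature condition of [6]. Such conditions are sensitive to the choice of the generators. Theorem 3 shows that their versions with a constant are not. Ollivier [22] asks about the large scale curvature of nilpotent groups. By (iv), the coarse Ricci curvature of $K^n$ is at least $1-L$ for all $n$. We do not know whether (6) alone implies (i).

*Remark 4.* The new implications are mainly those starting from (i). The converse relies on the entropy method, see [3]. Entropy was related to curvature on graphs by Salez [23], and to polynomial growth recently by Blachar [4]. For groups, (12) is due to Hebisch and Saloff-Coste [12].

We use the following known facts on transitive graphs.

- **(F1)** If $V(r)\le Cr^C$ for infinitely many integers $r$, then $E$ is roughly isometric to a Cayley graph of a nilpotent group [25, Theorem 5.11]. Then (D) and (P$_1$) hold, since they hold on such groups and are invariant under rough isometries [8].
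- **(F2)** If $V(r)\ge c\,r^{\,b}$ for all $r\ge1$, then $K^{n}(x,x)\le Cn^{-b/2}$ [25, Corollary 14.5].

*Proof (Theorem 3).* The last sentence of the theorem follows from the equivalence and Gromov's theorem [10].

Let $H_n$ be the Shannon entropy of $K^n(x,\cdot)$, and let $H(\cdot\,|\,\cdot)$ denote relative entropy. By transitivity,

$$I_n:=H_{n+1}-H_n=\sum_{x'}K(x,x')\,H\big(K^n(x',\cdot)\,\big|\,K^{n+1}(x,\cdot)\big).\tag{15}$$

This is the mutual information between the positions at times $1$ and $n+1$. Hence $I_n$ is nonincreasing.

*(i) implies (ii), (iv), (6) and (7).* By (F1) and Delmotte's theorem, (D), (P$_1$), (P$_2$) and (G$_\infty$) hold. In view of Theorems 1 and 2, it remains to check (12).

The Gaussian bounds give $|H_n-\log V(\sqrt n)|\le C$. Thus $nI_{2n}\le H_{2n}-H_n\le C$, and $I_n\le C/n$. Relative entropy dominates the squared Hellinger distance, so (15) and (E) give, for $x\sim x'$ and $k\ge1$,

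$$\sum_z\Big(\sqrt{p_k(x,z)}-\sqrt{p_k(x',z)}\Big)^2\le C/k.$$

For $n\ge2$ and $k:=\lfloor n/2\rfloor$, the Cauchy–Schwarz inequality then yields

$$\begin{aligned}|p_n(x,y)-p_n(x',y)|^2&\le\frac Cn\sum_z\big(p_k(x,z)+p_k(x',z)\big)\,p_{n-k}(z,y)^2\\&\le\frac{C\,\big(p_n(x,y)+p_n(x',y)\big)}{n\,V(\sqrt n)}.\end{aligned}$$

This gives (12) after enlarging $A$. The case $n=1$ is obvious.

*(ii) implies (iii)* by Jensen's inequality.

*Each of (iii) and (iv) implies (i).* Set $\Gamma g:=K(g^2)-(Kg)^2$. By (E), $\Gamma g\ge\alpha^2|\nabla g|^2$. We claim that, for some integer $L\ge0$ and for all $k$ and $g$,

$$|\nabla K^kg|^2\le C\,K^{k+L}(\Gamma g).\tag{16}$$

Under (iii) this holds with $L=0$. Under (iv), take $L$ integer. The coupling gives $|\nabla K^kg|\le L\,K^k\big(\max_{B(\cdot,L)}|\nabla g|\big)$. Since $\max_{B(\cdot,L)}|\nabla g|^2\le\alpha^{-L}K^L(|\nabla g|^2)$, (16) follows from Jensen's inequality.

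Apply (16) to $g=K^{n-k}f$ and sum over $0\le k\le n$. The sum telescopes, as in the semigroup argument of [20]. With $\ell:=L+1$, we get

$$(n+1)\,|\nabla K^nf|^2\le C\,K^{n+\ell}(f^2).\tag{17}$$

Set $u_y(x):=K^n(x,y)$ and $U_y(x):=\max_{B(x,\ell)}u_y$, so that $K^{n+\ell}(x,y)\le U_y(x)$. Terms with $U_y(x)=0$ are omitted below. For $x'\sim x$, apply (17) at $x$ to the function

$$f(y):=\frac{u_y(x')-u_y(x)}{U_y(x)}.$$

Summing the resulting bounds over $x'$, we obtain

$$F:=\sum_y\frac{|\nabla u_y|(x)^2}{U_y(x)}\le\frac C{n+1}.$$

We need to replace $U_y(x)$ by the smaller quantity $Ku_y(x)$. Call the pair $(x,y)$ rough if $\min_{B(x,\ell)}u_y<U_y(x)/2$. Let $J$ be the sum of $U_y(x)$ over the points $y$ such that $(x,y)$ is rough. Both $F$ and $J$ are finite and do not depend on $x$.

If $(x,y)$ is rough, there is $x_1\in B(x,\ell)$ such that $|\nabla u_y|(x_1)\ge U_y(x)/(4\ell)$. With $b:=V(\ell)$, there are two cases.

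- If $U_y(x_1)\le2b\,U_y(x)$, then $U_y(x)\le32\,b\,\ell^2\,|\nabla u_y|(x_1)^2/U_y(x_1)$.
- Otherwise $U_y(x)<U_y(x_1)/(2b)$, and $(x_1,y)$ is rough because $x\in B(x_1,\ell)$.

Summing over $y$ and over the $b$ possible points $x_1$ gives $J\le32b^2\ell^2F+J/2$. Thus $J\le C/(n+1)$.

Now bound the relative entropies in (15) by $\chi^2$ divergences:

$$I_n\le\max_{x'\in B(x,1)}\ \sum_y\frac{\big(u_y(x')-Ku_y(x)\big)^2}{Ku_y(x)}.$$

If $(x,y)$ is not rough, the corresponding term is at most $8|\nabla u_y|(x)^2/U_y(x)$. If it is rough, the term is at most $\alpha^{-2}U_y(x)$, since $u_y(x')\le Ku_y(x)/\alpha$. Therefore $I_n\le C/(n+1)$ and $H_n\le C\log(n+1)$. By symmetry and Jensen's inequality,

$$K^{2n}(x,x)=\sum_yK^n(x,y)^2\ge e^{-H_n}\ge(n+1)^{-C}.$$

By (F2), for $b'$ large enough, $V(r)\le r^{b'}$ for infinitely many $r$. Then (F1) gives (i). ∎

## 6 Applications

### 6.1 Lattice Schemes For Multidimensional Diffusions

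Consider the stochastic differential equation on $\mathbb R^d$

$$dX_t=b(X_t)\,dt+\sqrt2\,\sigma(X_t)\,dB_t,$$

where $b$ is bounded and measurable, and $\sigma\sigma^*$ is bounded, Lipschitz and uniformly elliptic. One can write

$$\sigma\sigma^*(x)=\sum_{v\in\mathcal V}a_v(x)\,vv^*.$$

Here $\mathcal V$ is a finite set of nonzero vectors of $\mathbb Z^d$, which contains the canonical basis and no two opposite vectors. The functions $a_v$ are Lipschitz, bounded, and bounded away from $0$. Indeed, a compact set of positive definite matrices lies in the interior of a cone spanned by finitely many matrices $vv^*$ [21], and positive coefficients can be chosen smoothly by a partition of unity.

Set $b_v:=\langle b,v\rangle$ for the vectors of the canonical basis, and $b_v:=0$ for the other ones. Fix $\theta>0$ such that $4\theta\sum_v\sup a_v\le1$. For a mesh $\delta$, the scheme lives on $\delta\mathbb Z^d$, has time step $\gamma:=\theta\delta^2$, and has kernel

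$$K(x,x\pm\delta v):=\theta\Big(a_v(x)\pm\frac\delta2\,b_v(x)\Big),\qquad K(x,x):=1-2\theta\sum_va_v(x).$$

Its increments have mean $\gamma b(x)$ and second moment $2\gamma\sigma\sigma^*(x)$. This is the usual Markov chain approximation [15], a lattice counterpart of the Bernoulli scheme of [20]. In general it is not reversible. The edges of the graph are the pairs $\{x,x+\delta v\}$, and we set $|\nabla_\delta f|:=|\nabla f|/\delta$.

**Theorem 4.** *Let $t_0>0$. There are constants $\delta_0>0$ and $C$, depending only on $t_0$, $\theta$, $\mathcal V$, the bound on $b$, and the bounds and Lipschitz constants of the $a_v$, with the following property. For $\delta\le\delta_0$ and $0<n\gamma\le t_0$, all the laws $K^n(x,\cdot)$ satisfy* (6) *and* (7). *In particular, for all $f$,*

$$\operatorname{Ent}_{K^n}(f^2)\le C\,n\gamma\;K^n\big(|\nabla_\delta f|^2\big).$$

*Remark 5.* The constant depends on the dimension and on the time horizon. For symmetric lattice schemes satisfying (E), such as those associated with divergence form operators, Theorem 1 applies directly. It then holds for all times and requires no regularity of the coefficients.

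The proof uses the stability of Gaussian bounds under small perturbations.

**Lemma 4.** *Let $K_0$ satisfy* (E), (D) *and* (G$_\infty$). *Let $K$ be a Markov kernel such that $|K-K_0|\le\beta K_0$ entrywise, with $0<\beta\le1/2$. For each $\tau>0$, the kernel $K$ satisfies* (G$_{\tau/\beta^2}$) *with a constant which depends only on $A$ and $\tau$.*

*Proof.* Let $|y|\le n\le\tau/\beta^2$, and let $(Z_j)$ be the bridge of $K_0$ from $x$ to $y$. Then

$$\frac{K^n(x,y)}{K_0^n(x,y)}=\mathbb E\,e^{W},\qquad W:=\sum_{j<n}\log\frac{K}{K_0}(Z_j,Z_{j+1}).$$

For the unconditioned $K_0$ walk, each term of $W$ is bounded by $2\beta$, and its conditional mean lies in $[-\beta^2,0]$. By Hoeffding's lemma, a sum $W'$ of at most $u$ consecutive terms then satisfies

$$\mathbb E_{\rm free}\,e^{\pm W'/\vartheta}\le e^{3\beta^2u/\vartheta^2}\qquad\text{for }0<\vartheta\le1.$$

For $i\ge0$ with $2^i<n$, let $W_i$ be the sum of the terms between the times $(n-2^{i+1})_+$ and $n-2^i$. These sums exhaust $W$, except for its last term, which is bounded by $1$. By (3), the law of the bridge up to time $n-2^i$ has a density at most $C(n/2^i)^{D/2}e^{C|y|^2/n}$ with respect to the law of the unconditioned walk.

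Let $0<\eta\le1/4$ and $\vartheta_i:=\eta\sqrt{2^i/n}$, so that $\sum_i\vartheta_i\le4\eta\le1$. Hölder's inequality gives

$$\begin{aligned}\log\mathbb E\,e^{\pm W}&\le1+\sum_i\Big[\vartheta_i\Big(C+\frac D2\log\frac n{2^i}+C\,\frac{|y|^2}n\Big)+\frac{3\beta^22^i}{\vartheta_i}\Big]\\&\le C+C\eta\,\frac{|y|^2}n+\frac{12\tau}\eta.\end{aligned}$$

Choose $\eta$ such that $C\eta\le1/(2A)$. Since $\mathbb Ee^W\ge1/\mathbb Ee^{-W}$, both $K^n(x,y)/K_0^n(x,y)$ and its inverse are at most $C_\tau e^{|y|^2/(2An)}$. The Gaussian bounds for $K$ follow. ∎

*Proof (Theorem 4).* The graph is a Cayley graph of $\mathbb Z^d$, so (D), (P$_1$) and (P$_2$) hold for the counting measure. Define

$$K_0(x,x\pm\delta v):=\theta\,a_v(x\pm\delta v/2),$$

and put the remaining mass at $x$. This kernel is symmetric and satisfies (E) uniformly in $\delta$. By Delmotte's theorem it satisfies (G$_\infty$) uniformly in $\delta$.

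Since the $a_v$ are Lipschitz and $b$ is bounded, $|K-K_0|\le C\delta K_0$. For $\delta$ small enough, $K$ thus satisfies (E). By Lemma 4 it also satisfies (G$_{2t_0/\gamma}$), uniformly in $\delta$. It remains to apply Theorem 1. ∎

### 6.2 Monte Carlo Simulations

Let $X^1,\dots,X^N$ be independent copies of the lattice scheme at time $t=n\gamma$, with a deterministic starting point. For a function $F$ of $N$ points, let $|\nabla_\delta^iF|$ be its gradient with respect to the $i$-th point.

**Proposition 2.** *Under the assumptions of Theorem 4, let $F$ satisfy $\sum_i|\nabla^i_\delta F|^2\le\ell^2$ everywhere. Then, for all $r>0$,*

$$\mathbb P\Big(\big|F(X^1,\dots,X^N)-\mathbb EF(X^1,\dots,X^N)\big|\ge r\Big)\le2\exp\Big(-\frac{r^2}{C\,t\,\ell^2}\Big),$$

*where $C$ depends neither on $N$ nor on the step size.*

*Proof.* Let $\lambda>0$, and let $\{y,z\}$ be an edge such that $f(y)\ge f(z)$. Then

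$$\big(\mu(y)\wedge\mu(z)\big)\big(e^{\lambda f(y)/2}-e^{\lambda f(z)/2}\big)^2\le\frac{\lambda^2\delta^2}4\,\mu(y)\,e^{\lambda f(y)}\,|\nabla_\delta f|(y)^2.$$

Thus (6) and the tensorization of entropy give

$$\operatorname{Ent}(e^{\lambda F})\le Ct\,\ell^2\lambda^2\,\mathbb Ee^{\lambda F}.$$

Herbst's argument (see [1, Chapter 7]), applied to $F$ and $-F$, ends the proof. ∎

For the empirical mean of a function $f$ such that $|\nabla_\delta f|\le1$, one can take $\ell^2=1/N$, and the bound becomes $2e^{-Nr^2/(Ct)}$. The proposition also covers nonlinear statistics, for which only the sum of the squared sensitivities to the samples needs to be bounded.
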